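# SHARP ERROR BOUNDS FOR RECONSTRUCTION FROM GIVEN LINEAR MEASUREMENTS, AND THE CUBE-ROOT COST OF NYQUIST SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Meier bounded the error of two schemes that reconstruct a signal from $n$ given linear measurements, in terms of the deviations of the signal class from certain subspaces. We replace both bounds by a single bound that is never larger. When the class is specified by its deviations from a finite chain of nested subspaces containing the reconstruction subspace, this bound is within a factor $\sqrt{\pi/2}$ of the best linear error. It is also within $O(\sqrt{\log n})$ of the best error of any scheme, however long the chain. The order $\sqrt{\log n}$ cannot be reduced.

We then treat Meier's class of signals of duration $T$ filtered to bandwidth $B$, observed through a centered block of $n$ Nyquist samples. We find the optimal error, including its leading constant, as $n-2BT\to\infty$, uniformly for $BT\ge1$. For large $BT$, a fixed error below $1/\sqrt2$ requires an excess over $2BT$ samples of exact order $(BT)^{1/3}$. Optimal measurements need only an excess of order $\log BT$.

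## I. INTRODUCTION

Suppose that the measuring device is fixed in advance, and that the measured signal is known to belong to a class $C$. Meier [1] asked how accurately the signal can then be reconstructed in a subspace well suited to $C$. This paper sharpens his answer, first for general classes and then for his principal example.

**Measurements and Reconstructions.** Signals lie in a real, infinite-dimensional Hilbert space $H$. The data are $b(f)=((f,\varphi_j))_{j=1}^n$, where the $\varphi_j$ are an orthonormal basis of the sampling subspace $\Phi$. A *scheme* is any map $\Gamma$ from $\mathbb R^n$ into a reconstruction subspace $\Psi$. Its error is $\sup_{f\in C}\|f-\Gamma b(f)\|$.

**Deviations and Meier's Bounds.** Write $\delta(C,V)=\sup_{f\in C}\operatorname{dist}(f,V)$. Let $\Psi_m$ be the span of the first $m$ members of an orthonormal basis $\{\psi_i\}$. For $m\le n$, Theorem 2 of [1] bounds the squared error of "Method 2" in $\Psi_m$ by

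$$\delta^2(C,\Psi_m)+\lambda(m,n)\,\delta^2(C,\Psi_n)\min\Big\{1,\sum_{j=1}^n\Big[1-\sum_{i=1}^n(\varphi_j,\psi_i)^2\Big]\Big\}.\tag{1}$$

Here $\lambda(m,n)$ is the squared norm of the first $m$ rows of an inverse cross-Gram matrix. Theorem 1 of [1] gives a similar bound for "Method 1", involving $\delta(C,\Phi)$.

**General Classes.** For an ellipsoid, a linear scheme is optimal [2]. When one deviation is known, the sharp bound is that deviation times the secant of a subspace angle [3, 4, 5]. Binev et al. [5] posed the problem for a chain of $K$ subspaces. Foucart and Liao [6] proved that linear recovery remains optimal for $K=2$. For general $K$, semidefinite relaxation gives linear schemes within a factor $O(\sqrt{\log K})$ of optimal [7, 8].

Our Theorem 1 gives a factor that depends only on the number of measurements. It also shows that such a logarithm is unavoidable, even for nested subspaces.

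**Time-Concentrated Signals.** Meier's example is the class $P$ of time-limited signals passed through an ideal low-pass filter. Its widths $d_m(P)$ are the square roots of the prolate spheroidal eigenvalues [9]. They reach any fixed level in $(0,1)$ at $m=2BT+O(\log BT)$ [10]. For time- and band-limited classes, Melkman [11] showed that specially placed time samples attain the widths.

From computations with $2BT\approx4$, Meier expected the error from ordinary Nyquist samples to follow the widths for large $BT$ as well. Our Theorem 2 determines this error. The expectation is correct to first order in the number of samples and fails at the next order.

The closest recent result we know is due to Huang and Zhang [12]. They determine, up to constant factors, the error of recovering a bandlimited function on one sampling interval from finitely many samples. Their class and their norm both differ from ours.

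## II. RECONSTRUCTION SCHEMES AND ERROR BOUNDS

We begin with a known result. Parrott's theorem [13] concerns a $2\times2$ operator matrix with one free entry. It states that the least attainable norm is the larger of the norms of the fixed row and the fixed column. In our notation it reads as follows.

**Lemma 1 (Parrott).** Let $A$ be a bounded operator from a Hilbert space into $H$, let $\mathcal N=\ker(bA)$, and let $\Psi$ be a closed subspace. Then

$$\min_{\Gamma:\mathbb R^n\to\Psi\ \text{linear}}\|A-\Gamma bA\|=\max\{\|A|_{\mathcal N}\|,\ \|(I-P_\Psi)A\|\}.$$

Indeed, the operators $\Gamma bA$ are exactly those that vanish on $\mathcal N$ and have range in $\Psi$.

Now let $\Psi,V_1,\dots,V_K$ be finite-dimensional, and suppose $\delta(C,V_i)\le\delta_i$ with $\delta_i>0$. For weights $\tau_i\ge0$ put

$$q_\tau(f)=\sum_i\tau_i\operatorname{dist}^2(f,V_i).$$

Call $\tau$ *admissible* if

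$$q_\tau(f)\ge\|f\|^2\quad(f\perp\Phi),\qquad q_\tau(f)\ge\operatorname{dist}^2(f,\Psi)\quad(f\in H).\tag{2}$$

Define

$$\beta^2=\inf\Big\{\sum_i\tau_i\delta_i^2:\ \tau\text{ admissible}\Big\}.$$

This is a finite semidefinite program. We call the scheme belonging to its optimal weights Method 3.

**Theorem 1: Method 3 Error.**

(a) For every admissible $\tau$ there is a linear scheme into $\Psi$ with $\|f-\Gamma b(f)\|^2\le q_\tau(f)$ for all $f\in H$. Hence, if $\beta<\infty$, some linear scheme has error at most $\beta$ on $C$.

(b) Suppose that $V_1\subsetneq\dots\subsetneq V_K$, that $\Psi$ is one of the $V_i$, that $\delta_1\ge\dots\ge\delta_K$, and that $V_1\cap\Phi^\perp=\{0\}$. Let

$$C^*=\{f:\operatorname{dist}(f,V_i)\le\delta_i\ \text{for all } i\}.$$

Let $\epsilon_{\rm lin}$ and $\epsilon_{\rm opt}$ be the least errors on $C^*$ of linear and of arbitrary schemes into $\Psi$. Then, with an absolute constant $c$,

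$$\sqrt{2/\pi}\;\beta\ \le\ \epsilon_{\rm lin}\ \le\ \beta\ \le\ c\sqrt{\log(n+2)}\;\epsilon_{\rm opt}.\tag{3}$$

(c) For every $n\ge5$ there is an instance of (b), with $K=n$, in which

$$\epsilon_{\rm lin}\ge\tfrac1{16}\sqrt{\lfloor\log_5n\rfloor}\;\epsilon_{\rm opt}.$$

The proof is in Appendix I.

Meier's proofs establish pointwise inequalities of the form $\|f-\Gamma b(f)\|^2\le q_\tau(f)$, and any such inequality forces (2). So if $\Psi_m$, $\Psi_n$ and $\Phi$ are among the $V_i$, with their exact deviations, then $\beta^2$ is at most each of his two bounds. No inverse of the cross-Gram matrix is required.

Part (a) follows quickly from Lemma 1, and the constant $2/\pi$ comes from the Gaussian rounding of Nesterov [14]. The new assertions are the last inequality of (3) and its sharpness. That inequality improves on $\sqrt{\log K}$ when the chain is very long compared with $n$. Part (c) shows that neither logarithm can be lowered. Related estimates occur in the lifting theorems for quotients of $L_1$ [15], and the example adapts the classical computation of the projection constant of Euclidean space.

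## III. APPLICATION

Measure time in Nyquist intervals, and put $L=BT$ and $I=[-L,L]$. Meier's class is

$$P=\{Ax:\ x\in L_2(I),\ \|x\|\le1\},\qquad Ax(t)=\int_Ix(s)\frac{\sin\pi(t-s)}{\pi(t-s)}\,ds.$$

We observe the $n=2N+1$ samples $f(j)$, $|j|\le N$, and write $k=N-L$. Let

$$r=\sup\{\|f\|:\ f\in P,\ f(j)=0\text{ for }|j|\le N\}.$$

No scheme has error below $r$, because it cannot distinguish such an $f$ from $-f$. No scheme into $\Psi$ has error below $\delta(P,\Psi)$. By Lemma 1, a linear scheme attains the larger of these two numbers, which is $\max\{d_m(P),r\}$ for the $m$-dimensional prolate subspace. This much is classical. The difficulty is to evaluate $r$.

With sums over integers $\nu$, define

$$S=2\sum_{L<\nu\le N}\operatorname{arccosh}\frac\nu L,\qquad a=\frac2{L^2}\sum_{L<\nu\le N}\nu\sqrt{\nu^2-L^2},$$

$$\mu=\exp\Big(\frac1\pi\int_0^\pi\log|2\sin(\pi L\cos\theta)|\,d\theta\Big).$$

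Let $\Lambda(a)$ be the norm of the operator on $L_2(\mathbb R)$ with kernel

$$\frac{e^{-a(\cosh u-1)}\,e^{-a(\cosh v-1)}}{4\pi\cosh\frac{u-v}2}.\tag{4}$$

This kernel is known from its connection with the Painlevé III and sinh-Gordon equations [16, 17]. We shall see that

$$\Lambda(0)=\tfrac12,\qquad\Lambda(a)\sim(16\pi a)^{-1/2}\ \ (a\to\infty),\qquad\mu=1+O(L^{-1/2}).$$

**Theorem 2: Optimal Error from Nyquist Samples.** Let $L\ge1$ and $N\ge L$. All implied constants below are absolute.

(a) $r\le1/\cosh S$.

(b) For $k$ larger than an absolute constant,

$$r^2=\big(1+O(k^{-1/4})\big)\,\mu^2e^{-2S}\Lambda(a).\tag{5}$$

(c) For all $k\ge0$, $\ r^2\asymp e^{-2S}(1+a)^{-1/2}$.

The proof is in Appendix II. To state the consequences, put

$$\ell(\sigma)=e^{-2\alpha}\Lambda(\alpha),\qquad\alpha=\tfrac23\sigma^{3/2}.$$

This function is continuous and decreases strictly from $\ell(0)=1/2$ to $0$.

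**Corollary.**

(i) If $L\to\infty$, $n-2L\to\infty$ and $(n-2L)/L^{1/3}\to\sigma\in[0,\infty)$, then $r^2\to\ell(\sigma)$.

(ii) Fix $0<\epsilon<1/\sqrt2$, and define $\sigma_\epsilon$ by $\ell(\sigma_\epsilon)=\epsilon^2$. As $BT\to\infty$, the smallest centered block of Nyquist samples that permits error $\epsilon$ on $P$ has size

$$n=2BT+(\sigma_\epsilon+o(1))(BT)^{1/3}.$$

(iii) For fixed $L\ge1$ and odd $n\to\infty$, $\ (r/d_n(P))^{1/n}\to4/\pi$.

Thus the output needs only $2BT+O(\log BT)$ prolate coordinates, but the input needs a much larger excess of samples. For instance, with $n\approx2BT+(BT)^{1/4}$ the width $d_n(P)$ tends to zero, while the best possible error tends to $1/\sqrt2$.

The Corollary also settles the behavior of the factor $\lambda(n,n)$ in (1), which Meier found to be moderate in his example. Whenever Method 2 is defined, (1) implies

$$\lambda(n,n)\ge r^2/d_n^2(P)-1.$$

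This tends to infinity in regime (i) with $\sigma>0$, and grows exponentially in regime (iii).

## IV. CONCLUSIONS

For classes described by deviations from a nested chain, Method 3 gives the best linear guarantee to within $\sqrt{\pi/2}$. The greatest possible advantage of nonlinear schemes for these classes is of order $\sqrt{\log n}$. For Meier's class $P$, formula (5) replaces a numerically evaluated upper bound by the asymptotically exact optimal error.

The lower bounds of Theorem 1 concern $C^*$, and a smaller class with the same deviations may permit smaller error. Theorem 2 assumes noiseless samples at exactly the Nyquist rate. We do not claim that its remainder $O(k^{-1/4})$ is best possible.

## Appendix I - Proof of Theorem 1

Let $Q_i$ and $Q$ be the orthogonal projections onto $V_i^\perp$ and $\Psi^\perp$.

**Part (a).** For $\eta>0$, apply Lemma 1 to $A=(\eta I+\sum\tau_iQ_i)^{-1/2}$. By (2), both norms on its right side are at most $1$. We obtain a linear $\Gamma_\eta$ with

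$$\|f-\Gamma_\eta b(f)\|^2\le q_\tau(f)+\eta\|f\|^2.$$

Taking $f=\varphi_j$ shows that the $\Gamma_\eta$ stay bounded as $\eta\to0$. They lie in a finite-dimensional space, and any limit point is the required scheme. A finite infimum $\beta$ is attained, since the admissible set is closed and every $\delta_i>0$.

**Part (b).** Here $\beta<\infty$, because $Q_1\succeq Q$ and $Q_1$ is bounded below on $\Phi^\perp$. Part (a) gives $\epsilon_{\rm lin}\le\beta$.

*Duality.* Let $H_0$ be spanned by $V_K$, $\Phi$ and one further vector orthogonal to both. It suffices to test (2) on $H_0$. The dual program maximizes $\operatorname{tr}X+\operatorname{tr}QY$ over operators $X,Y\succeq0$ on $H_0$, subject to

$$\operatorname{range}X\subset\Phi^\perp,\qquad\operatorname{tr}Q_i(X+Y)\le\delta_i^2\quad\text{for all }i.$$

The dual is strictly feasible, so its value is $\beta^2$. Fix a feasible pair $X,Y$. Fix also an orthonormal basis of $H_0$ in which every $Q_i$ is diagonal.

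*Linear schemes.* Let $g$ be a centered Gaussian vector with covariance $Z=X+Y$. Define $f$ coordinatewise by $f_v=\sqrt{Z_{vv}}\operatorname{sgn}g_v$. Then $\|Q_if\|^2=\operatorname{tr}Q_iZ$, so $f\in C^*$.

We have $\mathbb E fg^T=\sqrt{2/\pi}\,Z$. The covariance of $f-\sqrt{2/\pi}\,g$ is positive semidefinite, and therefore $\mathbb Eff^T\succeq\frac2\pi Z$.

For a linear scheme, the operator $R=I-\Gamma b$ is the identity on $\Phi^\perp$ and satisfies $\|Ry\|\ge\|Qy\|$. Hence

$$\mathbb E\|Rf\|^2\ge\tfrac2\pi\operatorname{tr}RZR^T\ge\tfrac2\pi(\operatorname{tr}X+\operatorname{tr}QY).$$

This proves the first inequality of (3).

*Arbitrary schemes.* Let $\Psi=V_p$. Take a vector of length $\delta_p$ orthogonal to $V_p$, lying in $V_{p+1}$ if $p<K$. It belongs to $C^*$, so $\operatorname{tr}QY\le\delta_p^2\le\epsilon_{\rm opt}^2$.

It remains to bound $s=\sqrt{\operatorname{tr}X}$, which we may assume positive. Put $s_l=2^{-l}s$. Give each basis vector $v$ the level

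$$\min\big(\{s\}\cup\{\delta_i:v\perp V_i\}\big).$$

Let block $l\ge0$ be spanned by the vectors with level in $(s_{l+1},s_l]$. Write $f_l$ for the component of $f$ in block $l$, and set

$$\|f\|_*=\max_l\|f_l\|/s_l.$$

Summing geometric series gives $\|f\|\le2s\|f\|_*$ and $\|Q_if\|\le3\delta_i\|f\|_*$. A scheme cannot distinguish $f$ from $-f$ when $f\perp\Phi$, so

$$\|f\|\le3\epsilon_{\rm opt}\|f\|_*\qquad(f\in H_0\cap\Phi^\perp).\tag{6}$$

Now let $g$ be centered Gaussian with covariance $X$. We claim that $\mathbb E\|g_l\|^2\le s_l^2$. This is clear for $l=0$. For $l\ge1$, a nonempty block $l$ is orthogonal to the first $V_i$ with $\delta_i\le s_l$, and the dual constraint applies.

Jensen's inequality then gives $\mathbb E\exp(\|g_l\|^2/4s_l^2)\le\sqrt2$. Consequently

$$\mathbb E\big[\|g_l\|\,\mathbf 1\{\|g_l\|>ts_l\}\big]\le\theta s_l,\qquad\theta=3e^{-t^2/8}.$$

Choose $t^2=8\log(24(n+1))$, so that $(n+1)\theta=1/8$. Let $g'$ be the sum of those $g_l$ with $\|g_l\|>ts_l$. Then $\mathbb E\|g'\|\le2s\theta$ and $\|g-g'\|_*\le t$.

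Removing $g'$ disturbs the measurements, and we now repair them. The quotient of $(H_0,\|\cdot\|_*)$ by $H_0\cap\Phi^\perp$ has dimension $n$. By Auerbach's lemma it has a basis of unit vectors whose coordinate functionals $\lambda_1,\dots,\lambda_n$ have norm one. Hence there is a $y\in H_0$ with

$$b(y)=b(g'),\qquad\|y\|_*\le\xi:=\sum_j|\lambda_j(g')|.$$

The dual norm of $\lambda_j$ is $\sum_ls_l\|(\lambda_j)_l\|=1$, so $\mathbb E\xi\le n\theta$.

Apply (6) to $g-g'+y\in\Phi^\perp$. This gives

$$\|g\|-\|g'\|-2s\xi\le3\epsilon_{\rm opt}(t+\xi).$$

Since $\mathbb E\|g\|^4\le3s^4$, Hölder's inequality gives $\mathbb E\|g\|\ge s/\sqrt3$. Taking expectations,

$$s\big(3^{-1/2}-\tfrac14\big)\le3\epsilon_{\rm opt}(t+1).$$

Taking the supremum over feasible $X,Y$ completes the proof of (3).

**Part (c).** Let $d=\lfloor\log_5n\rfloor$ and $\Psi=V_1=\mathbb R^d$. Choose unit vectors $u_1,\dots,u_n$ forming a $\frac12$-net of the unit sphere of $V_1$. Choose orthonormal vectors $v_1,\dots,v_n\perp V_1$, and put

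$$V_i=V_1\oplus\operatorname{span}(v_1,\dots,v_{i-1}),\qquad\delta_i=2^{1-i}.$$

Write $x=P_{V_1}f$ and $y_i=2^i(f,v_i)$, and measure $b_i=(x,u_i)+y_i$. These functionals are independent, and orthonormalizing them changes neither error.

On $C^*$ we have $|y_i|\le2$. Given the data, choose any $\hat x\in V_1$ with $|b_i-(\hat x,u_i)|\le2$ for all $i$. The net property gives $\|x-\hat x\|\le8$, so $\epsilon_{\rm opt}\le9$.

A linear scheme $\sum b_iw_i$ with finite error must reproduce $V_1\subset C^*$. Thus $\sum w_iu_i^T=I$, and taking traces gives $\sum\|w_i\|\ge d$. The class $C^*$ contains $\sum2^{-i}y_iv_i$ whenever all $|y_i|\le1$. The error is therefore at least

$$\max_{|y_i|\le1}\Big\|\sum y_iw_i\Big\|=\max_{\|z\|=1}\sum|(w_i,z)|\ge\frac{\sum\|w_i\|}{\sqrt{3d}}\ge\sqrt{d/3}.$$

The first inequality follows by averaging over the sphere, where $\mathbb Ez_1^2=1/d$ and $\mathbb Ez_1^4\le3/d^2$. Since $9\sqrt3<16$, part (c) follows. ∎

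## Appendix II - Computation of the Optimal Error for the Class P

We use two classical devices from weighted approximation on an interval, the Chebyshev–Markov rational functions [18] and the Szegő function [19]. They convert the problem into one in the Hardy space $H^2$, up to a term coming from the two ends of $I$. The sign $\lesssim$ hides an absolute constant.

**Notation.** Let $\mathcal N$ be the set of $x\in L_2(I)$ for which $Ax(j)=0$, $|j|\le N$. Put

$$G_x(z)=\frac1\pi\int_I\frac{x(s)\sin\pi s}{s-z}\,ds.$$

Then $Ax(j)=(-1)^jG_x(j)$ for every integer $j$. By the sampling theorem, $\|Ax\|^2=\sum_jG_x(j)^2$.

Map the complement of $I$ onto the unit disc by $z=\frac L2(\zeta+\zeta^{-1})$. For real $z\notin I$ write $z=L\coth u$, so that $\zeta=\tanh(u/2)$. Put

$$\gamma=\sqrt{2/L}\,\frac{\zeta}{\sqrt{1-\zeta^2}},\qquad\text{so that}\quad\gamma^2=-\frac{d\zeta}{dz}.$$

Let $\zeta_\nu=\zeta(\nu)$, and define

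$$E(u)=a(\cosh u-1),\qquad\Theta(z)=\prod_{L<\nu\le N}\frac{\zeta_\nu^2-\zeta^2}{1-\zeta_\nu^2\zeta^2}.$$

**Lemma 2.** Let $k>0$, let $z$ be real with $|z|>N$, and put $v^2=(z^2-L^2)/(N^2-L^2)$. Then

$$E(u)\le-\log\Theta(z)-S\le\frac{E(u)}{1-v^{-2}},\qquad E(u)\ge\frac k{3v^2}.$$

*Proof.* Put $q_\nu=\sqrt{1-L^2/\nu^2}$. The $\nu$th factor of $\Theta$ equals $(1-q_\nu\cosh u)/(1+q_\nu\cosh u)$. Hence $-\log\Theta=\Xi(\cosh u)$, where

$$\Xi(t)=2\sum\operatorname{artanh}(q_\nu t),\qquad\Xi(1)=S,\qquad\Xi'(1)=a.$$

For $1\le t\le\cosh u$,

$$1\le\frac{\Xi'(t)}a\le\max_\nu\frac{1-q_\nu^2}{1-q_\nu^2\cosh^2u}=\frac1{1-v^{-2}}.$$

Integration gives the first assertion.

Next put $\Delta=N^2-L^2\ge kN$. Comparison of the sum with an integral gives $a\ge2\Delta^{3/2}/(3L^2)$. Since $|z|\le vN$,

$$\cosh u-1\ge\frac{\sinh^2u}{2\cosh u}=\frac{L^2}{2|z|\sqrt{z^2-L^2}}\ge\frac{L^2}{2v^2N\sqrt\Delta}.$$

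Multiplying these two bounds gives the second assertion. ∎

**Proof of Theorem 2(a).** The case $k=0$ is trivial. Otherwise put $R=\frac12(\Theta+\Theta^{-1})$. This function is invariant under $\zeta\mapsto1/\zeta$, so it is rational in $z$. It is finite at infinity, has simple poles at the points $\pm\nu$ with $L<\nu\le N$, and satisfies $|R|\le1$ on $I$.

For $|j|>N$, the quotient $(R(s)-R(j))/(s-j)$ is a linear combination of the functions $1/(s\mp\nu)$. Hence $G_{xR}(j)=R(j)G_x(j)$ for $x\in\mathcal N$. Lemma 2 gives $R(j)\ge\cosh S$. Therefore

$$\|Ax\|\cosh S\le\|A(xR)\|\le\|x\|.\qquad∎$$

**The Szegő Function.** From now on $k$ is large. Put

$$\Pi(z)=\prod_{|\nu|\le N}(z-\nu),\qquad\omega(z)=\frac{\sin\pi z}{\Pi(z)}.$$

The entire function $\omega$ has no zero on $I$. Let $D(\zeta)$ be the outer function with $|D(e^{i\theta})|=2|\omega(L\cos\theta)|$ and $D(0)>0$. It is analytic and zero-free on the closed disc, and real on the real axis. Define

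$$W(z)=\Pi(z)\,\zeta^nD(\zeta).$$

Its boundary values on $I$ have modulus $2|\sin\pi s|$.

The product $\Pi(z)\zeta^n$ is a polynomial in $\zeta$ whose zeros in the open disc are those of $\Theta$. So $W=\Theta M$, where $M$ is outer, $|M|\le2$, and $M(\infty)=\mu$. For real $z\notin I$, the Poisson formula reads

$$\log M(z)=\int_I\log|2\sin\pi s|\,p_z(s)\,ds,\qquad p_z(s)=\frac{\sqrt{z^2-L^2}}{\pi|z-s|\sqrt{L^2-s^2}}.$$

**Lemma 3.** We have $|\log\mu|\lesssim L^{-1/2}$. For real $|z|\ge N$ we have $M(z)=\mu(1+O(k^{-1/4}))$.

*Proof.* Let $d=|z|-L\ge k$, and let $p_\infty$ be the arcsine density on $I$. The ratio $p_z/p_\infty$ lies between $(1+2L/d)^{-1/2}$ and $(1+2L/d)^{1/2}$.

The density $p_z$ is log-convex on $I$, so it consists of two monotone pieces. Extending it by zero, we get

$$\|p_z-p_z(\cdot+h)\|_1\le4\sup_{|J|=h}\int_Jp_z\lesssim\sqrt h\,(L^{-1/2}+d^{-1/2}),$$

where $J$ ranges over intervals. Taking $h=1/(2\nu)$ gives

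$$\Big|\int p_z(s)\cos2\pi\nu s\,ds\Big|\lesssim\nu^{-1/2}(L^{-1/2}+d^{-1/2}).$$

The series $\log|2\sin\pi s|=-\sum_{\nu\ge1}\nu^{-1}\cos2\pi\nu s$ converges in $L_3(I)$, and $p_z\in L_{3/2}(I)$. Hence

$$|\log M(z)|\lesssim L^{-1/2}+d^{-1/2}.$$

Letting $z\to\infty$ proves the first assertion. The same estimate proves the second when $d\le L^2$.

If $d>L^2$, then $|p_z/p_\infty-1|\lesssim L/d\le d^{-1/2}$. Moreover

$$\int_I\big|\log|2\sin\pi s|\big|\,p_\infty\,ds\le2\log2-\log\mu\lesssim1.$$

The second assertion follows in this case too. ∎

**The Model Operator.** For a bounded real function $w$, let $\Lambda[w]$ be the norm of the operator with kernel $w(u)w(v)/(4\pi\cosh\frac{u-v}2)$. Thus $\Lambda(a)=\Lambda[e^{-E}]$.

Convolution with $1/(4\pi\cosh(u/2))$ is a positive operator $K_0$ of norm $1/2$. So $\sqrt{\Lambda[w]}=\|K_0^{1/2}w\|$ is a seminorm in $w$, and it increases with $|w|$.

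Bounding the hyperbolic cosine in the denominator of (4) below by $1$ gives

$$\Lambda(a)\le\frac1{4\pi}\int e^{-2E}du\le(16\pi a)^{-1/2}.$$

The test function $e^{-E}$ and Laplace's method show that this bound is asymptotically attained as $a\to\infty$. Since $\Lambda$ is positive and nonincreasing, with $\Lambda(0)=1/2$,

$$\Lambda(a)\asymp(1+a)^{-1/2}.\tag{7}$$

Let $H^2$ denote the Hardy space of functions with real Taylor coefficients, with inner product $\int_0^{2\pi}h_1\bar h_2\,d\theta$. Define

$$(Uh)_j=W(j)\gamma(j)h(\zeta_j)\quad(|j|>N),\qquad\rho=\|U\|_{H^2\to\ell_2}.$$

**Lemma 4.** $\ \rho^2=(1+O(k^{-1/4}))\,\mu^2e^{-2S}\Lambda(a)$.

*Proof.* The reproducing kernel of $H^2$ is $1/(2\pi(1-\zeta\bar\zeta'))$. After a diagonal change of signs, $UU^*$ therefore has the positive entries

$$\frac{W(i)W(j)\sqrt{|u'(i)u'(j)|}}{4\pi\cosh\frac{u(i)-u(j)}2}.$$

Attach to $j>N$ the cell $[j,j+1)$, and to $-j$ its reflection. On the cells, $|u'|=L/(z^2-L^2)\le1/k$. The logarithmic derivatives of $|u'|$ and of $E(u(z))$ are at most $2/k$ in modulus there.

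Define $w(u(z))=W(j)$ for $z$ in the cell of $j$, and $w=0$ elsewhere. Regard the matrix as a kernel that is constant on products of cells. Pointwise comparison of positive kernels, followed by the change of variable $z\mapsto u$, gives

$$\rho^2=(1+O(1/k))\,\Lambda[w].$$

By Lemma 2 and the bound $M\le2$,

$$0\le w(u)\le2e^{-S-E(u)}\quad\text{for all }u.\tag{8}$$

Now consider the points where $E(u)\le\log k$. By Lemma 2, $E\ge k/12$ at $|z|=N+1$, and $E$ decreases with $|z|$. So these points lie in the cells.

At the corresponding integer $j$ we have $E(u(j))=E(u)(1+O(1/k))$, and Lemma 2 gives $v^{-2}\lesssim(\log k)/k$. Lemmas 2 and 3 now yield

$$w(u)=(1+O(k^{-1/4}))\,\mu e^{-S-E(u)}.$$

At all other points, $e^{-E}\le k^{-1/2}e^{-E/2}$. Combining the two cases, using (8) and $\mu\asymp1$,

$$\big|\mu^{-1}e^Sw-e^{-E}\big|\lesssim k^{-1/4}e^{-E/2}.$$

Apply the seminorm, and note that $\Lambda(a/2)\lesssim\Lambda(a)$ by (7). ∎

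**Signals with Vanishing Samples.** Let $\mathcal A$ consist of the functions in $H^2$ that are continuous on the closed disc. For $h\in\mathcal A$ define

$$G=W\gamma\,h(\zeta),\qquad p_h(z)=\frac{G(z)}{\sin\pi z},\qquad x_h(s)=\operatorname{Im}p_h(s+i0)\quad(s\in I),$$

$$\eta(h)^2=\sum_\pm\int_0^\infty|p_h(\pm L+iy)|^2dy.$$

**Lemma 5.** For $h\in\mathcal A$ we have $x_h\in\mathcal N$, $G_{x_h}=G$ and $\|Ax_h\|=\|Uh\|$. The functions $x_h$ are dense in $\mathcal N$. Moreover

$$\big|(x_{h_1},x_{h_2})-(h_1,h_2)\big|\le\tfrac12\,\eta(h_1)\,\eta(h_2).\tag{9}$$

*Proof.* The polynomials $\Pi(s)/(s-j)$, $|j|\le N$, span the polynomials of degree below $n$. So $x\in\mathcal N$ exactly when $x\omega$ is orthogonal to all such polynomials. Equivalently, the function

$$F_x(z)=\frac1\pi\int_I\frac{x(s)\omega(s)}{s-z}\,ds$$

is $O(z^{-n-1})$ at infinity. In that case $G_x=\Pi F_x$, because $(\Pi(s)-\Pi(z))/(s-z)$ has degree below $n$ in $s$.

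Given $h\in\mathcal A$, the function $F=\zeta^nD\gamma h$ is $O(z^{-n-1})$ at infinity and $O(|z\mp L|^{-1/4})$ at the ends of $I$. Its boundary values satisfy $\operatorname{Im}F(s+i0)=x_h\omega$. Cauchy's formula gives $F=F_{x_h}$. Also $|x_h|\le2|\gamma h|\in L_2(I)$. This proves the first three claims.

Conversely, let $x\in\mathcal N$ be smooth with compact support in the interior of $I$. Then $F_x$ is continuous on the closed $\zeta$-disc and vanishes to order $n+1$ at the center. So $h=F_x/(\zeta^nD\gamma)$ lies in $\mathcal A$, and $x=x_h$ by Plemelj's formula. Such $x$ are dense in $\mathcal N$, because $\mathcal N$ is closed and has finite codimension.

For (9), write $p_i=p_{h_i}$ and use the identity

$$\operatorname{Im}p_1\operatorname{Im}p_2=\tfrac12\operatorname{Re}(p_1\bar p_2)-\tfrac12\operatorname{Re}(p_1p_2).$$

On $I$ we have $|W|=2|\sin\pi s|$ and $|\gamma|^2ds=|d\zeta|$. The first term therefore integrates to $(h_1,h_2)$.

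Each $p_i=F_i/\omega$ is analytic in the half-strip $|\operatorname{Re}z|<L$, $\operatorname{Im}z>0$, and decays exponentially there. The product $p_1p_2$ is $O(|z\mp L|^{-1/2})$ at the two corners. By Cauchy's theorem, its integral over $I$ can be moved to the two vertical sides. The Schwarz inequality then gives (9). ∎

**Lemma 6.** For $h\in\mathcal A$, $\ \eta(h)\lesssim\|x_h\|$. The operator $U$ is compact. For every $\kappa\in\ell_2$, the function $U^*\kappa$ lies in $\mathcal A$, and

$$\eta(U^*\kappa)\lesssim k^{-1/4}\rho\,\|\kappa\|.$$

*Proof.* We treat the side $z=L+iy$; the other side is identical. Let $j$ be an integer nearest to $L$. From $|\sin\pi z|^2=\sin^2\pi L+\sinh^2\pi y$ we obtain

$$|z-j|/|\sin\pi z|\lesssim e^{-y}.\tag{10}$$

Since $G(j)=0$,

$$G(z)=\frac{z-j}\pi\int_I\frac{\sin\pi s}{s-j}\,\frac{x_h(s)}{s-z}\,ds.$$

By (10), $|p_h(z)|\lesssim\int_I|x_h(s)|(L-s+y)^{-1}ds$. Hilbert's inequality proves the first assertion.

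For the last assertion we first show that

$$J:=\int_0^\infty\Big|\frac{W(z)\gamma(z)}{\sin\pi z}\Big|^2dy\lesssim N^{-1/2}.\tag{11}$$

Let $\Theta_1$ be the product of the factors of $\Theta$ with $\nu\ge2L$. Since $j<2L$, the function $W/((z-j)\Theta_1)$ is analytic in the $\zeta$-disc and continuous on its closure. Its boundary modulus is at most $2\pi$, so $|W(z)|\le2\pi|z-j||\Theta_1(z)|$.

Also $|\gamma|^2=|\zeta|\,|z^2-L^2|^{-1/2}\le(2Ly)^{-1/2}$. With (10), this gives

$$J\lesssim\int_0^\infty e^{-2y}\,|\Theta_1|^2\,(Ly)^{-1/2}dy.$$

If $k<2L$, then $J\lesssim L^{-1/2}\lesssim N^{-1/2}$.

If $k\ge2L$, then $\Theta_1$ has at least $k/2$ factors. Each has $\zeta_\nu^2<1/3$, and hence modulus at most $1-\frac12(1-|\zeta|)$. The identity $|\zeta|+|\zeta|^{-1}=(|z-L|+|z+L|)/L$ gives

$$1-|\zeta|\ge\tfrac12\min\{1,\sqrt{y/L}\}.$$

Thus $|\Theta_1|^2\le\exp(-\frac k4\min\{1,\sqrt{y/L}\})$, and $J\lesssim1/k\lesssim N^{-1/2}$. This proves (11).

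Next,

$$U^*\kappa(\zeta)=\sum_{|i|>N}\frac{\kappa_iW(i)\gamma(i)}{2\pi(1-\zeta_i\zeta)}.$$

The Schwarz inequality gives $\sup|U^*\kappa|^2\le\Sigma\,\|\kappa\|^2$, where

$$\Sigma=\sum_{|i|>N}\frac{W(i)^2\gamma(i)^2}{(1-|\zeta_i|)^2}\lesssim e^{-2S}\int_{|u|\le u(N)}e^{-2E(u)+|u|}\,du.$$

Here we used (8) and the identity $\gamma^2/(1-|\zeta|)^2=\frac12|u'|e^{|u|}$. The latter function varies by a bounded factor on each cell.

For $a\ge1$ the integral is $\lesssim a^{-1/2}$. For $a\le1$ it is at most $2e^{u(N)}\le2\sqrt{2N/k}$. In both cases, (7) and Lemma 4 give

$$\Sigma\lesssim\rho^2\sqrt{N/k}.$$

Finiteness of $\Sigma$ shows that $U$ is Hilbert–Schmidt. It also shows that the series for $U^*\kappa$ converges uniformly on the closed disc. Finally, (11) gives

$$\eta(U^*\kappa)^2\lesssim N^{-1/2}\,\Sigma\,\|\kappa\|^2\lesssim k^{-1/2}\rho^2\|\kappa\|^2.\qquad∎$$

**Proof of Theorem 2(b).** Let $\kappa$ be a unit vector and put $g=U^*\kappa$. By (9) and Lemma 6,

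$$\|x_g\|\le\rho\,(1+O(k^{-1/2})).\tag{12}$$

For the lower bound, choose $\kappa$ with $UU^*\kappa=\rho^2\kappa$. Then $\|Ax_g\|=\|Ug\|=\rho^2$. Hence $r\ge\rho(1-O(k^{-1/2}))$.

For the upper bound, take $h\in\mathcal A$ with $\|x_h\|=1$, and put $\kappa=Uh/\|Uh\|$. By (9), (12) and Lemma 6,

$$\|Ax_h\|=(h,g)\le(x_h,x_g)+\tfrac12\eta(h)\eta(g)\le\rho\,(1+O(k^{-1/4})).$$

By density, $r\le\rho(1+O(k^{-1/4}))$. Lemma 4 now gives (5). ∎

**Proof of Theorem 2(c).** For large $k$, use (5), (7) and $\mu\asymp1$. For bounded $k$, both $S$ and $a$ are bounded uniformly in $L\ge1$, and $r\le1$. Since $r$ is nonincreasing in $N$, a constant lower bound follows from (5) applied at a boundedly larger value of $k$. ∎

**Proof of the Corollary.** We have $\ell(\sigma)=\Lambda[e^{-\alpha\cosh u}]$. Increasing $\alpha$ by $t>0$ multiplies the weight by at most $e^{-t}$, so $\ell$ decreases strictly to $0$. For $\alpha>0$, continuity follows from continuity of the weight in the supremum norm. At $\alpha=0$ it follows by monotone convergence.

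In regime (i), comparison with an integral gives

$$a=\frac{2(N^2-L^2)^{3/2}}{3L^2}+O\Big(\frac{N\sqrt{N^2-L^2}}{L^2}\Big)\to\tfrac23\sigma^{3/2}.$$

Also $(1-q_N^2)a\le S\le a$, with $q_N\to0$, and $\mu\to1$. So (i) follows from (5). Part (ii) follows from (i) and the monotonicity of $r$ in $N$.

For fixed $L$, Stirling's formula gives $S=2N\log(2N/eL)+O(\log N)$, while $a$ grows polynomially. Thus $r^{1/n}\sim eL/n$. The fixed-bandwidth asymptotics of the prolate eigenvalues [20] give $d_n(P)^{1/n}\sim e\pi L/(4n)$. Dividing proves (iii). ∎
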